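# REPLICABLE RESOLUTION: THE ASYMPTOTIC PRICE PER BIT OF AGREEMENT BETWEEN TWO GAUSSIAN TRIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trial can certify a treatment region that an independent trial would almost never choose. We measure the additional evidence needed for agreement in the balanced passive Gaussian model with $M=2^r$ disjoint regions. Certification alone requires the best effect to be about $\sqrt{2\log M}$ standard errors. We also require two trials to agree on the first $k$ bits of their certified deployments, in the worst case over effect landscapes. As $k\to\infty$, uniformly in $r\ge k$, this adds a number of standard errors proportional to $k$. When treatment may be spread over several certified regions, we determine the **price per bit** exactly at every fixed agreement level. For equal trials and 80% expected overlap it is about 1.93 standard errors. When each trial deploys one region, with a shared random seed, the price rises by a factor between $1$ and $\sqrt2$. The factor tends to $\sqrt2$ as the agreement level tends to one, and to $1$ as it tends to zero. Consequently, at any fixed multiple greater than one of the certification sample size, only $\Theta(\sqrt r)$ of the $r$ certified bits can be guaranteed to replicate.

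## 1 INTRODUCTION

*Evidence Resolution* (Anonymous, 2027), which we call the source paper, asks how finely a trial can certify a change of treatment. For $n$ patients and standardized effect $d$, its worst-case answer is
$$r=\log_2(nd^2)-\log_2\log(nd^2)+O(1)$$
bits. Its locked Criteo experiment tested something stronger: the selected bin had to certify and also match the bin chosen by an independent reference sample. At the largest sample size and finest depth, certification succeeded in 94% of runs and matching in 40%.

The source paper traces the discrepancy to near ties and develops a theory that tolerates them. That theory lets the two samples choose different bins. There is another possible response, since both samples could use a rule designed to make their choices coincide. **Can some protocol deliver certification and agreement together at the original resolution frontier?**

In the worst case it cannot, even if the reference knows every effect exactly. In the source paper's Gaussian model, agreement on $k$ bits requires
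$$d\sqrt{n2^{-r}}\;\approx\;\underbrace{\sqrt{2r\log 2}}_{\text{certification}}\;+\;\underbrace{c\,k\log 2}_{\text{agreement}}$$
for large $k$, where $c$ depends on the agreement level and the relative sample sizes. The two costs add in standard errors. The second dominates once $k$ is much larger than $\sqrt r$.

Our contributions, in this model and with asymptotics taken as $k\to\infty$, are: **(i)** the exact value of $c$ when treatment may be divided among certified regions; **(ii)** bounds within a factor $\sqrt2$ for single-region deployment, each sharp at one end of the range of agreement levels; **(iii)** explicit certified procedures attaining the upper bounds; and **(iv)** a resolution law for full agreement, in which the $\log\log$ correction doubles.

## 2 RELATION TO REPLICABILITY, CORRELATED SAMPLING, AND SELECTION BIAS

Agreement between independent runs with a shared seed was formalized by Impagliazzo et al. (2022). The closest algorithmic result is that of Hopkins et al. (2025), recently used by Banihashem et al. (2026). They combine exponential weights with correlated sampling to select an $\epsilon$-good arm among $M$ arms with bounded rewards. With disagreement probability $\rho$ and error probability $\delta$, they use $O(\rho^{-2}\epsilon^{-2}\log^3(M/\delta))$ samples per arm. Our single-region procedure follows the same plan of weighting and then sampling.

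Bun et al. (2023) give a replicable learner whose sample size is quadratic in the logarithm of the class size, and a nearly quadratic lower bound in the VC dimension. Thus a squared logarithm already appears in replicable learning. Their hard hypotheses share observations, so that lower bound does not apply to disjoint regions. Our contribution is the converse for disjoint regions, its sharp constants, and its additive interaction with certification at every intermediate depth.

Correlated sampling converts total variation distance $\delta$ into disagreement $2\delta/(1+\delta)$, which is optimal in general (Bavarian et al., 2016). Applying that guarantee here would double the price per bit at high agreement. We show that the true factor is $\sqrt2$. The exponential-race formula used for this is known (Dombry et al., 2015, Example 2; Moulton & Jiang, 2018).

Our lower bounds use the constant selection bias of an exponential prior, an instance of Tweedie's formula (Efron, 2011). Hopkins et al. (2024) connected replicability with surface area. Our surface-area argument combines rotation subadditivity (Kindler & O'Donnell, 2012), a compactness argument of the kind used by Esedoğlu & Otto (2015), and a paired calibration (Lawlor & Morgan, 1994).

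## 3 REPLICABLE RESOLUTION AND ITS INFORMATION LIMITS

Consider a binary hierarchy with $M=2^r$ equal-mass leaves. Internal nodes retain the baseline action, so only leaves need certificates. For $1\le k\le r$, the $K=2^k$ nodes at depth $k$ divide the leaves into **blocks** $B_1,\dots,B_K$. Leaf $j$ has standardized excess $\mu_j$ over the clinical margin and is valid when $\mu_j>0$.

The **trial** has $m=n/M$ unit-variance Gaussian observations per leaf. An independent **reference** has $m/a^2$, where $a\in[0,1]$ is fixed. The case $a=0$ means that the reference knows $\mu$. With $\theta=\sqrt m\,\mu$, the sufficient statistics are
$$X=\theta+Z,\qquad Y=\theta+aZ',$$
where $Z,Z'$ are independent standard Gaussian vectors.

A **protocol** maps $X$ and $Y$ separately to allocations $p,p'\in[0,1]^M$, each summing to at most one. Both maps may use a common seed independent of the data. Allocation $p$ treats a fraction $p_j$ of leaf $j$, so it treats population mass at most $2^{-r}$. We distinguish two formats:

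- A **fractional** protocol may use any allocation.
- A **single-region** protocol treats one whole leaf or nobody.

Fix $\alpha\in(0,1)$. A protocol is **valid** if, for every $\theta\in\mathbb R^M$, each study has probability at most $\alpha$ of giving positive weight to any invalid leaf.

Define the **overlap at depth $k$** by
$$O_k=\sum_{g=1}^K\min\Big\{\sum_{j\in B_g:\,\theta_j>0}p_j,\ \sum_{j\in B_g:\,\theta_j>0}p'_j\Big\}.$$
For single-region protocols, $O_k$ indicates that both studies deploy valid leaves whose addresses share their first $k$ bits. For fractional protocols, $2^{-r}O_r$ is the population mass in valid leaves treated by both, provided each leaf is filled in a fixed order unrelated to outcomes.

For $\rho\in(0,1)$, let $t^{\rm frac}_{r,k}(\rho)$ be the infimum of $t>0$ for which some valid fractional protocol satisfies
$$\mathbb E_\theta O_k\ge1-\rho\qquad\text{whenever }\max_j\theta_j\ge t. \tag{1}$$
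Define $t^{\rm one}_{r,k}(\rho)$ likewise for single-region protocols. A best effect of at least $d$ corresponds to $t=d\sqrt m$. Write $\bar\Phi=1-\Phi$ and
$$b=\sqrt{2\log M},\qquad \omega=\sqrt{1+a^2},\qquad z=z(\rho)=\Phi^{-1}\Big(\frac{1+\rho}{2}\Big).$$

### 3.1 THE EXACT PRICE OF OVERLAP

**Theorem 1 (fractional deployment).** Fix $\alpha,\rho\in(0,1)$ and $a\in[0,1]$. As $k\to\infty$, uniformly over $r\ge k$,
$$\boxed{t^{\rm frac}_{r,k}(\rho)=\sqrt{2\log M}+\Big(\frac{\omega}{2z}+o(1)\Big)\log K.}$$
A protocol with no seed attains the upper bound. The lower bound allows any seed and does not require validity.

The proof is in Appendices A and B.

For equal studies and $\rho=0.2$, the price per bit is $\omega\log2/(2z)\approx1.93$ standard errors. An unlimited reference lowers it only to about $1.37$.

The hard landscape has one active leaf per block, with exponentially distributed effects. Active leaves well below the search threshold are hidden among null leaves. Above that threshold, each study expects the other's estimate of its chosen leaf to be lower by a fixed amount. Both studies can have this expectation only if their choices often differ.

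### 3.2 COMMITTING TO ONE REGION

Single-region agreement needs a shared seed.

**Proposition 1 (unseeded protocols).** If a valid single-region protocol randomizes the two studies independently, then for every $t>0$,
$$\inf_{\max_j\theta_j\ge t}\mathbb E_\theta O_k\le\max\{\alpha,1/K\}.$$

The proof, in Appendix D, is a fixed-point argument of a kind familiar in replicability (Chase et al., 2023).

With a seed, define the limiting prices
$$c_-(\rho)=\liminf_{k\to\infty}\inf_{r\ge k}\frac{t^{\rm one}_{r,k}(\rho)-b}{\log K},\qquad c_+(\rho)=\limsup_{k\to\infty}\sup_{r\ge k}\frac{t^{\rm one}_{r,k}(\rho)-b}{\log K}.$$

**Theorem 2 (single-region deployment).** Fix $\alpha\in(0,1)$ and $a\in[0,1]$. For every $\rho\in(0,1)$,
$$\boxed{\frac{\omega}{2z}\le c_-(\rho)\le c_+(\rho)\le\frac{\omega}{\sqrt2\,z}.}$$
Neither constant can be improved uniformly in $\rho$:
$$\lim_{\rho\downarrow0}z\,c_\pm(\rho)=\frac{\omega}{\sqrt2},\qquad \lim_{\rho\uparrow1}z\,c_\pm(\rho)=\frac{\omega}{2}.$$
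The lower bounds do not require validity.

The proof is in Appendices A–C.

For $k=r$ and high agreement, deploying one region therefore takes asymptotically twice as many patients as fractional deployment.

### 3.3 CONSEQUENCES FOR THE RESOLUTION FRONTIER

**Corollary 1 (replicable bits).** Fix $\alpha,\rho,a$ and either format, and ignore rounding of sample sizes.

1. As $nd^2\to\infty$, the finest depth at which a valid protocol achieves (1) with $k=r$ and $t=d\sqrt m$ is
$$r=\log_2(nd^2)-2\log_2\log(nd^2)+O(1).$$
2. If $md^2=2C\log M$ with fixed $C>1$ and $r\to\infty$, the largest achievable $k$ is $\Theta(\sqrt r)$. For fractional deployment it is
$$(1+o(1))\,\frac{2z}{\omega}(\sqrt C-1)\sqrt{2r/\log2}.$$
3. If $md^2=O(\log M)$ and $r\to\infty$, every sequence of protocols has worst-case $\mathbb E O_r\to0$.

The probability of matching the reference and passing a level-$\alpha$ certificate is at most $\mathbb EO_r+\alpha$. By part 3, the Gaussian version of the source paper's locked endpoint has worst-case success probability at most $\alpha+o(1)$ on its frontier. This holds whatever rules replace the two empirical maximizers.

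### 3.4 VALUE-TOLERANT SELECTION

At fixed confidence, the source paper's worst-case cost of finding an $\epsilon$-good candidate is $\Theta(\epsilon^{-2}\log M)$ observations per candidate. Agreement multiplies it by another logarithm.

**Corollary 2 (replicable $\epsilon$-good selection).** Fix $\epsilon>0$ and $\rho\in(0,1)$. Let $m^\star$ be the least per-candidate sample size at which two equal Gaussian studies, sharing a seed, can return the same $\epsilon$-good candidate with probability at least $1-\rho$ for every $\mu$. As $M=2^r\to\infty$,
$$\frac1{2z^2}\le\liminf\frac{m^\star\epsilon^2}{\log^2M}\le\limsup\frac{m^\star\epsilon^2}{\log^2M}\le\frac1{z^2}.$$
As $\rho\downarrow0$, both inner quantities are asymptotic to $2/(\pi\rho^2)$.

Both corollaries are proved in Appendix D.

## 4 A MATCHING PROCEDURE: SMOOTH THE ALLOCATION, THEN CERTIFY

Choose $\lambda,\eta>0$ and set
$$\psi(x)=\eta\log(1+e^{\lambda x}),\qquad T_g(x)=\max_{j\in B_g}x_j.$$
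For a level $\ell\in\mathbb R$, define block weights
$$W_g(\ell)=\psi(T_g(X)-\ell),\qquad W'_g(\ell)=\mathbb E_{Z''}\,\psi\big(T_g(Y+\sqrt{1-a^2}\,Z'')-\ell\big),$$
where $Z''$ is an auxiliary standard Gaussian vector. Averaging over $Z''$ gives the two studies the same expected weights. The exponential lower tail of $\psi$ suppresses weak blocks, and its shallow linear upper tail keeps the total weight stable.

**Algorithm.** **1** Each study chooses the level at which its weights sum to one, obtaining $P$ or $P'$. **2** It nominates the leaf with the largest estimate in each block. **3** For fractional deployment, it gives each nominee its block's weight. For single-region deployment, it keeps only the block maximizing $P_g/U_g$, or $P'_g/U_g$, where the shared seed $U_1,\dots,U_K$ consists of independent standard exponentials. **4** It discards nominees that fail the certificate $X_j>\Phi^{-1}(1-\alpha/M)$, or $Y_j>a\Phi^{-1}(1-\alpha/M)$.

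**Proposition 2 (validity and overlap).** Both versions are valid for all $r$ and $k$. Fix $\lambda,\eta>0$ and $c>1/\lambda$, and put $s=\omega\lambda$. As $k\to\infty$, uniformly over $r\ge k$ and $\max_j\theta_j\ge b+c\log K$,
$$\mathbb EO_k\ge
\begin{cases}
2\bar\Phi(s/2)-2\lambda\sqrt\eta-o(1)&\text{(fractional)},\\[2pt]
\max\{2\bar\Phi(s/\sqrt2),\ \bar\Phi(s/2)\}-3\lambda\sqrt\eta-o(1)&\text{(single-region)}.
\end{cases}$$

The proof is in Appendix A.

## 5 DISCUSSION AND LIMITATIONS

The source paper separates certification, exact localization, and value. Agreement between studies is a further requirement with its own frontier. It can be guaranteed at a finite sample size despite arbitrary ties, which is impossible for exact localization. In the worst case, however, full agreement costs a factor of order $\log M$ more than certification.

The results assume independent Gaussian estimates, known equal variances, and passive balanced sampling. They are worst-case and first-order in $k$, so they do not predict the Criteo percentages at eight bits. In Theorem 2, $k\to\infty$ precedes the limits in $\rho$.

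At intermediate $\rho$, we determine the single-region price only within a factor $\sqrt2$. Closing that gap leads to a noise-stability problem for Gaussian partitions with many cells. The natural conjecture for the related equal-measure problem was recently disproved (Lu, 2026), and we do not claim that our single-region rule is optimal in this range.

# SUPPLEMENTARY MATERIAL

Throughout, $u=2\sqrt{\log K}$, so $e^{-u^2/2}=K^{-2}$ and $u=o(\log K)$. Error terms as $k\to\infty$ do not depend on $r$.

## A ATTAINABILITY

We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and the bound $\mathbb E\max_jZ_j\le b$. For a 1-Lipschitz function $f$ of a standard Gaussian vector, we also use
$$\Pr(f<\mathbb Ef-u)\le e^{-u^2/2},\qquad \mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}.$$

### A.1 LOGNORMAL COMPARISON

The following is a mean comparison in the style of Hajek (1985).

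**Lemma A.1.** Let $L=f(Z)>0$, where $\mathbb EL=1$ and $\log f$ is $\lambda$-Lipschitz. Let $\Lambda=e^{\lambda N-\lambda^2/2}$ with $N$ standard normal. Then $\mathbb Eh(L)\le\mathbb Eh(\Lambda)$ for convex $h$, and the reverse holds for concave $h$.

**Proof.** Write $Z=\beta_1$ for a Brownian motion $\beta$, and let $L_v=\mathbb E[L\mid\beta_v]=f_v(\beta_v)$. Averaging translates preserves the Lipschitz bound on the logarithm. Itô's formula therefore gives $dL_v=L_vH_v\cdot d\beta_v$ with $|H_v|\le\lambda$. For an independent scalar Brownian motion $\tilde\beta$, put
$$L^*=L\exp\Big(\int_0^1\sqrt{\lambda^2-|H_v|^2}\,d\tilde\beta_v-\frac12\int_0^1(\lambda^2-|H_v|^2)\,dv\Big).$$
Lévy's characterization shows that $L^*$ has the law of $\Lambda$. Since $\mathbb E[L^*\mid\beta]=L$, Jensen's inequality gives the claim. □

### A.2 PROOF OF PROPOSITION 2

Validity follows from step 4 and a union bound. When $a=0$, the reference never certifies an invalid leaf.

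**Normalization.** Each weight, and its expectation, decreases continuously and strictly in $\ell$ from $\infty$ to $0$. Step 1 is therefore well defined. There is also a deterministic $\ell_0$ at which the numbers
$$w_g=\mathbb EW_g(\ell_0)=\mathbb EW'_g(\ell_0)$$
sum to one. Write $W=W(\ell_0)$ and $W'=W'(\ell_0)$.

We have $0\le\psi'\le\eta\lambda$ and $\psi'\le\lambda\psi$. Since $T_g$ is 1-Lipschitz, Poincaré gives $\operatorname{Var}W_g\le\eta\lambda^2w_g$. The same holds for $W'_g$, which is a conditional expectation of a variable distributed as $W_g$. Blocks are independent, and all weights move in the same direction when $\ell$ changes. Hence
$$\mathbb E\|P-W\|_1=\mathbb E\Big|1-\sum_gW_g\Big|\le\lambda\sqrt\eta,\qquad \mathbb E\|P'-W'\|_1\le\lambda\sqrt\eta. \tag{2}$$

**Weak blocks.** Let $\nu_g=\mathbb ET_g(X)$. Call $g$ *strong* if $\nu_g\ge b+3u$ and *weak* otherwise. Some block has $\nu_g\ge b+c\log K$. Since $\psi(x)\ge\eta\lambda x$ and $w_g\le1$, it follows that $\ell_0\ge b+c\log K-1/(\eta\lambda)$. Using $\psi(x)\le\eta e^{\lambda x}$,
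$$\sum_{g\ \rm weak}w_g\le\eta K^{1-\lambda c}\exp(3\lambda u+1/\eta+\lambda^2/2)=o(1). \tag{3}$$

**Strong blocks.** With probability at least $1-3/K$, all of the following hold:
$$T_g(X)\ge\nu_g-u\ \text{ and }\ T_g(Y)\ge\mathbb ET_g(Y)-au\ \text{ for all }g,\qquad \max_jZ_j,\ \max_jZ'_j\le b+u.$$
The inequality $T_g(\theta+Z)\le T_g(\theta+aZ)+(1-a)\max_jZ_j$ gives $\mathbb ET_g(Y)\ge\nu_g-(1-a)b$. On this event, every strong block therefore satisfies
$$T_g(X)>b+u,\qquad T_g(Y)\ge ab+2u>a(b+u).$$
Also $\Phi^{-1}(1-\alpha/M)\le b+u$ once $K^{-2}\le\alpha$. Thus both nominees of every strong block are valid and certified.

**Fractional overlap.** The variables $L_g=W_g/w_g$ and $L'_g=W'_g/w_g$ are mutually independent with mean one. Their logarithms are $\lambda$-Lipschitz in $Z$ and $a\lambda$-Lipschitz in $Z'$, respectively. Let $\Lambda,\Lambda'$ be the corresponding independent lognormals. Applying Lemma A.1 one variable at a time,
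$$\mathbb E\min(L_g,L'_g)\ge\mathbb E\min(\Lambda,\Lambda')=2\bar\Phi(s/2).$$
For the equality, note that $\log(\Lambda/\Lambda')$ is $N(s^2/2,s^2)$ after tilting by $\Lambda$, and symmetrically for $\Lambda'$. By (2) and (3),
$$\mathbb E\sum_{g\ \rm strong}\min(P_g,P'_g)\ge2\bar\Phi(s/2)-2\lambda\sqrt\eta-o(1). \tag{4}$$
The strong-block event now gives the fractional bound.

**Single-region overlap.** For a positive vector $V$, let $J(V)=\arg\max_gV_g/U_g$. Conditioning on $U_g$ gives, for fixed $V,V'$,
$$\Pr\{J(V)=J(V')=g\}=\frac1{\sum_h\max(V_h/V_g,\,V'_h/V'_g)}\ge\frac{\min(V_g,V'_g)}{\sum_h\max(V_h,V'_h)}. \tag{5}$$
For $P,P'$ the last denominator is at most two. Together with (4), this proves the bound involving $\bar\Phi(s/2)$.

For the other bound, put $Q_g=\sum_hw_h\max(L_hL'_g,L'_hL_g)$. By (5) and Cauchy–Schwarz,
$$\Pr\{J(W)=J(W')\}=\sum_gw_g\,\mathbb E\frac{L_gL'_g}{Q_g}\ge\frac{\big(\sum_gw_g\mathbb E\sqrt{L_gL'_g}\big)^2}{\sum_gw_g\mathbb EQ_g}.$$
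Lemma A.1 gives $\mathbb E\sqrt{L_gL'_g}\ge e^{-s^2/8}$.

For $h\ne g$, the maximum in $Q_g$ is convex in each of four independent variables. Its mean is therefore at most the mean maximum of two independent mean-one lognormals with log-variance $s^2$, which is $2\Phi(s/\sqrt2)$. For $h=g$ its mean is one. Hence
$$\Pr\{J(W)=J(W')\}\ge\frac{e^{-s^2/4}}{2\Phi(s/\sqrt2)}\ge2\bar\Phi(s/\sqrt2).$$
The last step is $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$, which compares the Gaussian measures of a square and its inscribed disc.

Summing (5) over $g$ shows that $J(P)\ne J(W)$ has conditional probability at most $\|P-W\|_1$. The same holds for the reference. Finally, $J(P)$ is weak with probability at most $\lambda\sqrt\eta+o(1)$, by (2) and (3). Subtracting these three losses and $3/K$ completes the proof. □

### A.3 UPPER BOUNDS IN THEOREMS 1 AND 2

Recall that $2\bar\Phi(z)=1-\rho$. Given $c>\omega/(2z)$, choose $1/c<\lambda<2z/\omega$ and then $\eta$ small. Proposition 2 gives (1) for the fractional protocol at $t=b+c\log K$, for all large $k$.

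The two single-region bounds give, in the same way,
$$c_+(\rho)\le\frac{\omega}{\sqrt2\,z},\qquad c_+(\rho)\le\frac{\omega}{2\Phi^{-1}(\rho)}\quad(\rho>1/2).$$
Since $\Phi^{-1}(\rho)/z\to1$ as $\rho\uparrow1$, we obtain $\limsup_{\rho\uparrow1}z\,c_+(\rho)\le\omega/2$.

## B LOWER BOUND FOR ALL PROTOCOLS

### B.1 REDUCTION TO AN EXPONENTIAL LANDSCAPE

Call $F:\mathbb R^K\to[0,1]^K$ a **high rule** if $\sum_gF_g\le1$ and $F_g(x)=0$ whenever $x_g\le u$.

**Lemma B.1.** Fix $c>0$, $0<\lambda<1/c$, and $R\ge0$. Suppose that, along a sequence with $k\to\infty$, some protocols satisfy (1) at $t=b+c\log K$. Let $\xi\in\mathbb R^K$ have independent exponential coordinates of rate $\lambda$. With independent standard Gaussian $Z^0,Z,Z'\in\mathbb R^K$, put
$$x=\xi+RZ^0+Z,\qquad y=\xi+RZ^0+aZ'.$$
Then there are deterministic high rules $F,G$ such that
$$\mathbb E\sum_g\min\{F_g(x),G_g(y)\}\ge1-\rho-o(1).$$
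For single-region protocols, $F$ and $G$ take only zero or standard basis vectors as values.

**Proof.** In each block choose an active leaf uniformly and independently. Give it effect
$$v_g=b-4u+\xi_g+RZ^0_g,$$
and give every other leaf effect zero. The observations at the active leaf are $b-4u+x_g$ and $b-4u+y_g$.

With probability at least $1-6/K$, all coordinates of $Z^0,Z,Z'$ lie in $[-u,u]$. For $c<c'<1/\lambda$,
$$\Pr(\max_g\xi_g\le c'\log K)\le\exp(-K^{1-\lambda c'})\to0.$$
Thus $\max_gv_g\ge t$ with probability tending to one, and the prior expectation of $O_k$ is at least $1-\rho-o(1)$. Only active leaves with $v_g>0$ contribute.

We next discard blocks with $0<v_g\le b-2u$. Fix such a block, and condition on the seed, on $v$, and on the active positions elsewhere. Put $N=M/K$. Let $\mathbb P_j$ be the law of $X$ when leaf $j\in B_g$ is active, and let $\mathbb P_0$ set the whole block to zero.

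We have $v_g+u\le b-u\le\sqrt{2\log N}$. Therefore, on $\{X_j\le v_g+u\}$,
$$\frac{d\mathbb P_j}{d\mathbb P_0}=e^{v_gX_j-v_g^2/2}\le e^{(v_g+u)^2/2-u^2/2}\le NK^{-2}.$$
The trial's expected allocation to the active leaf is consequently
$$\frac1N\sum_{j\in B_g}\mathbb E_jp_j\le\bar\Phi(u)+K^{-2}\,\mathbb E_0\sum_jp_j\le2K^{-2}.$$
All such blocks together contribute at most $2/K$ to $\mathbb EO_k$.

Every remaining contributing block has $v_g>b-2u$. Hence $x_g,y_g>u$ whenever $|Z_g|,|Z'_g|\le u$. Define $F_g$ as the trial's allocation to the active leaf times $\mathbf 1\{x_g>u\}$, and define $G_g$ likewise.

The seed, the active positions, and the inactive observations are jointly independent of $(x,y)$. Fix them at values for which the conditional expected overlap of $F$ and $G$ is at least its average. □

### B.2 THE TWO SELECTION BIASES

Apply Lemma B.1 with $R=0$. Given $x$, the density of $Z_g$ at $\zeta$ is proportional to
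$$e^{-\zeta^2/2}e^{-\lambda(x_g-\zeta)}\mathbf 1\{\zeta<x_g\}.$$
This is $N(\lambda,1)$ truncated above at $x_g$. When $x_g>u$, it is within total variation $\bar\Phi(u-\lambda)$ of $N(\lambda,1)$. Similarly, given $y$ with $y_g>u$, the law of $Z'_g$ is within that distance of $N(a\lambda,1)$. For $a=0$ the latter law is exact.

Let $D_g=x_g-y_g=Z_g-aZ'_g$. Up to the same error, $D_g$ is $N(\lambda,\omega^2)$ given $x$ and $N(-a^2\lambda,\omega^2)$ given $y$. The midpoint of these means is $D^\circ=(1-a^2)\lambda/2$. Pointwise,
$$\min\{F_g(x),G_g(y)\}\le F_g(x)\mathbf 1\{D_g\le D^\circ\}+G_g(y)\mathbf 1\{D_g>D^\circ\}.$$
Sum over $g$, conditioning the first term on $x$ and the second on $y$. This gives
$$1-\rho-o(1)\le2\bar\Phi(\omega\lambda/2)+2\bar\Phi(u-\lambda).$$
Hence $\omega\lambda/2\le z$ for every $\lambda<1/c$, so $c\ge\omega/(2z)$.

With Appendix A, this proves Theorem 1. It also proves the displayed bounds in Theorem 2 and the limit as $\rho\uparrow1$. □

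## C SHARP SINGLE-REGION BOUND AT HIGH AGREEMENT

It remains to show that
$$\liminf_{\rho\downarrow0}\rho\,c_-(\rho)\ge\omega/\sqrt\pi. \tag{6}$$
This suffices because $z\sim\rho\sqrt{\pi/2}$.

### C.1 ROTATION SENSITIVITY

Let $\zeta,\zeta'$ be standard Gaussian vectors whose coordinate pairs are independent with correlation $\cos\phi$, where $0<\phi\le\pi/2$. For a finitely valued measurable map $f$, define
$$S_\phi(f)=\Pr\{f(\zeta)\ne f(\zeta')\}=\sum_j\sum_{l\ge0}(1-\cos^l\phi)\,\|\Pi_l\mathbf 1_{\{f=j\}}\|_2^2, \tag{7}$$
where $\Pi_l$ is the projection onto Hermite degree $l$.

The Gaussian noise operator is positive semidefinite. Applying this to $\mathbf 1_{\{f=j\}}-\mathbf 1_{\{f'=j\}}$ and summing over $j$ gives
$$\Pr\{f(\zeta)\ne f'(\zeta')\}\ge\tfrac12\{S_\phi(f)+S_\phi(f')\}. \tag{8}$$
By (7), $S_\phi$ is nondecreasing in $\phi$. Dividing a rotation into equal steps and taking a union bound therefore gives
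$$S_\vartheta(f)\le\lceil\vartheta/\phi\rceil S_\phi(f),\qquad 0<\vartheta\le\pi/2. \tag{9}$$

### C.2 SELECTION BIAS FORCES SENSITIVITY

**Lemma C.1.** For each $\tau\in(0,1)$ there is a function $e_\tau(\phi)$, tending to zero as $\phi\downarrow0$, with the following property. For every $K$ and measurable $f:\mathbb R^K\to\{0,\dots,K\}$,
$$\sum_{g\ge1:\ \Pr(f=g)>\tau}\mathbb E[\zeta_g\mathbf 1\{f(\zeta)=g\}]\le\sqrt\pi\,\frac{S_\phi(f)}{\phi}+e_\tau(\phi).$$

**Proof.** *Reduction to bounded dimension.* Fewer than $1/\tau$ labels occur in the sum. Merge all other labels into $0$, which cannot increase $S_\phi$. Then condition on the coordinates whose indices are not in the sum. The average sensitivity of the resulting sections is at most $S_\phi(f)$, because rotating fewer coordinates decreases each multiplier in (7).

It thus suffices to prove the following in each fixed dimension $D$. If $f_i:\mathbb R^D\to\{0,\dots,D\}$, $\phi_i\to0$, and $S_{\phi_i}(f_i)/\phi_i\to A<\infty$, then
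$$\limsup_i I(f_i)\le\sqrt\pi A,\qquad\text{where } I(f)=\sum_{g=1}^D\mathbb E[\zeta_g\mathbf 1\{f=g\}].$$
Unbounded ratios need no treatment, since $I(f)\le D$.

*Compactness.* Pass to a subsequence along which $I(f_i)$ tends to its upper limit. By (9), $\limsup_iS_\vartheta(f_i)\le A\vartheta$. By (7), the total Hermite mass above degree $l$ then has upper limit at most $A\vartheta/(1-\cos^l\vartheta)$. This is arbitrarily small for small $\vartheta$ and then large $l$.

Polynomials of bounded degree form a finite-dimensional space. Hence the cell indicators converge in $L^2$ along a further subsequence. Their limits define a partition $f$, with cells $C_0,\dots,C_D$, such that $I(f_i)\to I(f)$ and $S_\vartheta(f)\le A\vartheta$ for all $\vartheta\in(0,\pi/2]$.

*Perimeter.* Let $h_g$ be an Ornstein–Uhlenbeck smoothing of $\mathbf 1_{C_g}$. Take $(\zeta,\zeta')$ at angle $\vartheta$, and perform the smoothing with an independent copy of this pair. Jensen's inequality gives
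$$\sum_g\mathbb E|h_g(\zeta)-h_g(\zeta')|\le2S_\vartheta(f)\le2A\vartheta.$$
Each $h_g$ is smooth and Lipschitz. Dividing by $\vartheta$ and letting $\vartheta\to0$ yields $\sqrt{2/\pi}\sum_g\mathbb E|\nabla h_g|\le2A$. By lower semicontinuity as the smoothing vanishes, the Gaussian perimeters of the cells sum to at most $\sqrt{2\pi}A$.

*Calibration.* We use the structure theorem for finite partitions into sets of locally finite perimeter (Ambrosio et al., 2000, Theorems 3.59 and 4.17). It states that, up to $\mathcal H^{D-1}$-null sets, the reduced boundary $\partial^*C_g$ is the disjoint union of the interfaces $\Sigma_{gh}=\partial^*C_g\cap\partial^*C_h$ for $h\ne g$. On each interface the inner unit normals satisfy $\mathbf n_g=-\mathbf n_h$.

Let $\gamma$ be the Gaussian density and $\mathbf e_g$ the standard basis vectors, with $\mathbf e_0=0$. The Gauss–Green formula gives
$$I(f)=\sum_{g<h}\int_{\Sigma_{gh}}(\mathbf e_g-\mathbf e_h)\cdot\mathbf n_g\,\gamma\,d\mathcal H^{D-1}.$$
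We have $|\mathbf e_g-\mathbf e_h|\le\sqrt2$, and each interface is counted twice in the sum of perimeters. Thus $I(f)\le\sqrt2\cdot\frac12\sqrt{2\pi}A=\sqrt\pi A$. □

### C.3 PROOF OF (6)

Suppose (6) fails. Then for some $\kappa>\sqrt\pi/\omega$, we have $c_-(\rho)<1/(\kappa\rho)$ along a sequence $\rho\downarrow0$. Fix $\delta,\tau\in(0,1)$ and set
$$\lambda=\kappa\rho,\qquad R=\delta/\lambda,\qquad\rho'=\rho+\rho^2.$$
For each such $\rho$, apply Lemma B.1 with $c\in(c_-(\rho),1/\lambda)$. Regard $F$ and $G$ as taking values in $\{0,\dots,K\}$. Choose $K$ large enough that
$$\Pr\{F(x)=G(y)\ne0\}\ge1-\rho',\qquad\bar\Phi\big(u/\sqrt{R^2+1}\big)\le\tau.$$

Write $x=\xi+\sqrt{R^2+1}\,\zeta$ and $y=\xi+\sqrt{R^2+a^2}\,\zeta'$. The pair $(\zeta,\zeta')$ is independent of $\xi$ and has angle $\phi$, where
$$\cos\phi=\frac{R^2}{\sqrt{(R^2+1)(R^2+a^2)}}.$$
As $\rho\downarrow0$, we have $\phi\sim\omega/R\to0$ and $\rho'/\phi\to\delta/(\omega\kappa)$.

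Apply (8) conditionally on $\xi$. At least one of the two rules has expected sensitivity at most $\rho'$. Call it $F$, let $\sigma\in[R,\sqrt{R^2+1}]$ be its noise scale, and define
$$f_\xi(\zeta)=F(\xi+\sigma\zeta),\qquad q_g(\xi)=\Pr(f_\xi=g\mid\xi).$$
Then $\mathbb ES_\phi(f_\xi)\le\rho'$ and $\mathbb Eq_0\le\rho'$. Moreover,
$$\max_{g\ge1}q_g\ge\sum_{g\ge1}q_g^2\ge1-S_{\pi/2}(f_\xi)-q_0.$$
By (9),
$$\mathbb E\sum_{g\ge1}(q_g-\tau)_+\ge1-\tau-\rho'-\lceil\pi/(2\phi)\rceil\rho'. \tag{10}$$

Differentiating the Gaussian density gives $\sigma\,\partial_gq_g=\mathbb E[\zeta_g\mathbf 1\{f_\xi=g\}\mid\xi]$. Since $F$ is a high rule, $q_g\le\bar\Phi(u/\sigma)\le\tau$ at $\xi_g=0$. Integration by parts of $(q_g-\tau)_+$ against the exponential density therefore has no boundary term:
$$\lambda\sigma\,\mathbb E\sum_{g\ge1}(q_g-\tau)_+=\mathbb E\sum_{g\ge1:\,q_g>\tau}\mathbb E[\zeta_g\mathbf 1\{f_\xi=g\}\mid\xi].$$
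By Lemma C.1, the right side is at most $\sqrt\pi\rho'/\phi+e_\tau(\phi)$, whatever $K$ is. Use $\lambda\sigma\ge\delta$ and (10), and let $\rho\downarrow0$:
$$\delta\Big(1-\tau-\frac{\pi\delta}{2\omega\kappa}\Big)\le\frac{\sqrt\pi\,\delta}{\omega\kappa}.$$
Dividing by $\delta$ and letting $\delta,\tau\downarrow0$ gives $\omega\kappa\le\sqrt\pi$, a contradiction. Validity was not used. This completes Theorem 2. □

## D REMAINING PROOFS

### D.1 PROPOSITION 1

For $x$ in the probability simplex of $\mathbb R^K$, give every leaf of $B_g$ effect $t\,x_g/\max_hx_h$. Let $q_g(x)$ be the probability that the trial deploys in $B_g$. This is continuous in $x$, and validity gives $q_g(x)\le\alpha$ when $x_g=0$.

Fix $\beta>\max\{\alpha,1/K\}$ and put $h_g=(\beta-q_g)_+$. Some $q_g$ is at most $1/K$, so $H=\sum_gh_g>0$. By Brouwer's theorem, the map $x\mapsto(x+h)/(1+H)$ has a fixed point, at which $h_g=Hx_g$ for all $g$.

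No $x_g$ vanishes there, since $x_g=0$ would force $h_g>0$. Thus $q_g<\beta$ for every $g$. Independence of the two studies gives $\mathbb EO_k\le\max_gq_g<\beta$. Let $\beta$ decrease to $\max\{\alpha,1/K\}$. □

### D.2 COROLLARY 1

At $k=r$, both theorems give a required signal of order $r$. Solving $nd^22^{-r}=\Theta(r^2)$ proves part 1.

For part 2, the available excess over $b$ is $(\sqrt C-1)\sqrt{2r\log2}$. Divide it by the price per bit, using uniformity in $r$ and the fact that $O_k$ is nonincreasing in $k$.

For part 3, the signal is $O(\sqrt r)=o(r)$. The lower bound in Theorem 1 then excludes (1) for every fixed $\rho<1$. □

### D.3 COROLLARY 2

If $\max_j\theta_j>\epsilon\sqrt m$, every $\epsilon$-good candidate is valid. A selector as in the corollary therefore satisfies (1) with $k=r$ for every $t>\epsilon\sqrt m$. The lower bounds of Theorem 2 apply with $\omega=\sqrt2$, since they do not require validity.

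For the upper bound, use the single-region algorithm with $a=1$ and $k=r$, omitting step 4. Its choice is unchanged when a constant is added to all means. We may therefore assume $\max_j\theta_j=t=b+c\log M$, with $c>1/z$.

By Appendix A, for large $M$ both studies choose the same positive-mean leaf with probability at least $1-\rho$. That leaf is within $t$ of the best, so $\epsilon\sqrt m\ge t$ suffices. Finally, $b=o(\log M)$ and $z^{-2}\sim2/(\pi\rho^2)$. □
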